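\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ent}{\mathsf{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\Vol}{\operatorname{Vol}}
\newcommand{\ex}{\operatorname{ex}}

\begin{document}
\title{An $n^{3/2-o(1)}$ Improvement of the Gilbert--Varshamov Bound for Linear Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Over small alphabets and at fixed relative distance, the best published improvement of the \emph{Gilbert--Varshamov} (GV) bound is a factor of order $n$. We raise it to $n^{3/2-o(1)}$ for classical linear codes. Fix a prime power $q$ and $0<\delta<1-1/q$, and let $d-1=\lfloor\delta n\rfloor$. For all sufficiently large $n$, an $[n,k,d]_q$ linear code exists whenever
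\[
\frac{q^k-1}{q-1}<\frac{n^{3/2}e^{-C(\ln\ln n)^2}\,q^n}{\Vol_q(n,d-1)},
\]
where $C$ depends only on $q$ and $\delta$. The codes are invariant under a Heisenberg group of order $n^{1-o(1)}$ that has $n^{1/2+o(1)}$ orbits on the coordinates.
\end{abstract}

\section{Introduction}
How large can a linear code of given length and distance be? Write $\Vol_q(n,r)=\sum_{i\le r}\binom ni(q-1)^i$. Gilbert~\cite{Gil} and Varshamov~\cite{Var} showed that there is a $q$-ary code of length $n$ and distance $d$ with at least
\begin{equation}\label{eq:GV}
\frac{q^n}{\Vol_q(n,d-1)}
\end{equation}
codewords, and that it can be taken linear. For some large alphabets, algebraic geometry codes exceed \eqref{eq:GV} exponentially on an interval of relative distances~\cite{TVZ}. For small alphabets and fixed $d/n$, only polynomial gains are known.

Jiang and Vardy~\cite{JV} gained a factor $\Omega(n)$ with nonlinear binary codes, and Vu and Wu~\cite{VW} did so for every $q$. Gaborit and Z\'emor~\cite{GZ} gained the same factor with binary linear codes of rate $1/2$ and special lengths. For linear codes of any rate, Hao, Huang, Livshyts and Tikhomirov~\cite{HHLT} gained $\Omega(\sqrt n)$. Yuan and Zhu~\cite{YZ1} derived this from the Bonferroni inequalities and extended it to quantum codes. The factor $\Omega(n)$ was then reached by Yuan and Zhu~\cite{YZ2} for every $q$, and by Saglam~\cite{Sag} for $q=2$ over a wider range of distances. A subexponential time construction is given in~\cite{YZ3}.

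Two different ideas lead to the factor $n$ for linear codes. In~\cite{GZ,YZ3} the code is invariant under a group of order $\Theta(n)$, so one counts orbits of low-weight words. In~\cite{YZ2,Sag} the code is allowed $\Theta(n)$ linearly independent low-weight words, which one more parity check removes. We show that the two gains can be partly multiplied. For lattice packings, symmetry was used by Venkatesh~\cite{Ven} and was combined with Klartag's method in~\cite{AGZ}.

\subsection{Our Results}
Throughout, an $[n,k,d]_q$ code is a linear code of minimum distance at least $d$.

\begin{thm}\label{thm:main}
Fix a prime power $q$ and $\delta\in(0,1-\frac1q)$. There is a constant $C$ such that, for all sufficiently large $n$ and $d-1=\lfloor\delta n\rfloor$, an $[n,k,d]_q$ code exists if
\[
\frac{q^k-1}{q-1}<\frac{n^{3/2}e^{-C(\ln\ln n)^2}\cdot q^n}{\sum_{i=0}^{d-1}\binom ni(q-1)^i}.
\]
\end{thm}

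Thus the dimension $(1-H_q(\delta))n+(2-o(1))\log_qn$ is attainable, where $H_q$ is the $q$-ary entropy function. The coefficient of $\log_qn$ is $1/2$ in \eqref{eq:GV}, $1$ in~\cite{HHLT,YZ1} and $3/2$ in~\cite{JV,VW,YZ2,Sag}. The theorem is existential, and we do not improve the quantum bounds of~\cite{YZ1,YZ2}.

\paragraph{Combining the Two Gains.}
Let a group $G$ of order prime to $q$ act on a code. An invariant parity check can remove about as many orbits of low-weight words as the dimension of the $G$-fixed subcode. If $G$ acts freely on the coordinates, this dimension is at most $n/|G|$, and the total gain is still $n$. We therefore build most coordinates from coset spaces $G/H$, where $G$ is a Heisenberg group of order $n^{1-o(1)}$ and the subgroups $H$ are random of order $n^{1/2-o(1)}$. The fixed subcode can then have dimension $n^{1/2+o(1)}$.

\paragraph{Degenerate Codewords.}
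The main work is to exclude low-weight codewords that come from a proper right ideal of the relevant part of $\F_q[G]$. Theorem~\ref{thm:stab} shows that such an ideal has few low-weight words, unless it is close to the space fixed by a subgroup $K$. Theorem~\ref{thm:bal} shows that every ideal is spread almost evenly over the spaces $G/H$. Finally, Lemma~\ref{lem:int} shows that each relevant $K$ has enough short orbits to make its fixed words harmless.

\subsection{Organization}
Section~\ref{sec:pre} collects notation and tools. Section~\ref{sec:stab} proves the stability theorem for group codes. Section~\ref{sec:heis} constructs the coordinates, and Section~\ref{sec:main} proves Theorem~\ref{thm:main}.

\section{Preliminaries}\label{sec:pre}
All constants may depend on $q$ and $\delta$. Entropy $\Ent$ is in nats. Put
\[
z=e^{-\beta}=\frac{\delta}{(q-1)(1-\delta)},\qquad \theta=1-z,\qquad
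\alpha(b)=\ln\bigl(1+(q-1)e^{-b}\bigr),\qquad\gamma(b)=\ln q-\alpha(b).
\]
The function $\gamma$ is increasing and strictly concave, and $\gamma(0)=0$. Let $\alpha_0=\alpha(\beta)=-\ln(1-\delta)$, $\gamma_0=\gamma(\beta)$ and $R=\gamma_0-\beta\delta=(1-H_q(\delta))\ln q$. Then $0<R<\ln q$, and Stirling's formula gives
\begin{equation}\label{eq:vol}
\Vol_q(n,\lfloor\delta n\rfloor)/q^n=\Theta(n^{-1/2}e^{-Rn}).
\end{equation}

Let $X\subseteq\F_q^m$ be a linear code. For $T\subseteq[m]$, let $X(T)$ be the subcode supported in $T$. We view coordinates as linear functionals on $X$, so a set of coordinates has a span and a rank. The code is \emph{projective} if its coordinates are nonzero and pairwise nonproportional. It is \emph{transitive} if its permutation automorphisms act transitively on $[m]$. For $\lambda\ge0$ put
\[
W_X(\lambda)=\sum_{x\in X}e^{-\lambda\wt(x)},\qquad F_X(\lambda)=\ln\frac{|X|}{W_X(\lambda)}.
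\]
A random vector $\mathbf x$ in any set $X$ satisfies $\Ent(\mathbf x)-\lambda\E\wt(\mathbf x)\le\ln W_X(\lambda)$. Equality holds for the \emph{Gibbs distribution}, which is proportional to $e^{-\lambda\wt(x)}$. In particular $H_q(p)\ln q-\beta p\le\alpha_0$, with equality only at $p=\delta$.

Poisson summation says that $\E_{x\in X}\prod_if_i(x_i)=\sum_{v\in X^\perp}\prod_i\hat f_i(v_i)$, where $\hat f_i(0)$ is the mean of $f_i$. The Fourier transform of $e^{-\lambda\wt}$ is nonnegative, so
\begin{equation}\label{eq:coset}
W_{y+X}(\lambda)\le W_X(\lambda)\qquad\text{for all }y.
\end{equation}
If $f_i:\F_q\to[z,1]$, then $|\hat f_i(v)|\le\hat f_i(0)-z\le\theta\hat f_i(0)$ for $v\ne0$. Hence in this case
\begin{equation}\label{eq:dual}
\E_{x\in X}\prod_if_i(x_i)\le\prod_i\hat f_i(0)\cdot\sum_{v\in X^\perp}\theta^{\wt(v)}.
\end{equation}

A function $f$ on the subsets of a finite set, or on the subspaces of a finite-dimensional space, is \emph{supermodular} if $f(E\vee E')+f(E\wedge E')\ge f(E)+f(E')$. Examples are $T\mapsto\dim X(T)$ and $E\mapsto\dim(E\cap V)$. The next lemma is the usual argument behind Harder--Narasimhan filtrations.

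\begin{lemma}\label{lem:super}
A supermodular $f$ with finitely many values has a largest maximizer, which is fixed by every symmetry of $f$. If $f'$ is another such function and $f'-f$ is nondecreasing, then the largest maximizer $E$ of $f$ lies in the largest maximizer $E'$ of $f'$.
\end{lemma}
\begin{proof}
The join of two maximizers is a maximizer. For the second claim,
$f'(E\vee E')-f'(E')\ge f(E\vee E')-f(E')\ge f(E)-f(E\wedge E')\ge0$.
\end{proof}

Define the \emph{excess} $\ex(X,p)=\max_T(\dim X(T)-p|T|)\ge0$. The following is a form of the standard bound for balanced codes; see~\cite{BM}.

\begin{lemma}\label{lem:ex}
For $p>0$ we have $\ln W_X(\lambda)\le pm\,\alpha(\lambda/p)+\ex(X,p)\ln q$. If $X$ is transitive of rate at most $p$, then $\ex(X,p)=0$.
\end{lemma}
\begin{proof}
Let $\mathbf x$ have the Gibbs distribution. Choose an information set $I$ greedily, in order of increasing $\Ent(\mathbf x_i)$. For $T_u=\{i:\Ent(\mathbf x_i)>u\}$ we have $|I\cap T_u|=\dim X(T_u)$. Thus
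\[
\Ent(\mathbf x)\le\sum_{i\in I}\Ent(\mathbf x_i)=\int_0^{\ln q}\dim X(T_u)\,du\le p\sum_i\Ent(\mathbf x_i)+\ex(X,p)\ln q.
\]
Now use $\Ent(\mathbf x_i)-(\lambda/p)\Pr[\mathbf x_i\ne0]\le\alpha(\lambda/p)$. For transitive $X$, Lemma~\ref{lem:super} shows that the excess is attained at $\emptyset$ or $[m]$.
\end{proof}

We need an isoperimetric inequality of the kind proved by Margulis~\cite{Mar}, Talagrand~\cite{Tal}, and Tillich and Z\'emor~\cite{TZ}. Appendix~\ref{app} gives the usual inductive proof.

\begin{lemma}\label{lem:mar}
Let $\mathcal D$ be a down-closed family of subsets of a finite set. Let $S$ contain each element independently with probability $0<\pi\le1/2$, and put $\varphi=\Pr[S\in\mathcal D]$. Let $N=|\{i:S\cup\{i\}\notin\mathcal D\}|$ if $S\in\mathcal D$, and $N=0$ otherwise. Then $\E\sqrt N\ge\varphi(1-\varphi)/\sqrt\pi$.
\end{lemma}

Besides the Chernoff--Hoeffding and Pinsker inequalities, we quote three results.
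\begin{itemize}
\item \emph{Four functions theorem}~\cite{AD}. If nonnegative set functions satisfy $f_1(S)f_2(S')\le f_3(S\cup S')f_4(S\cap S')$ for all $S,S'$, then $\E f_1\,\E f_2\le\E f_3\,\E f_4$ under any product measure.
\item \emph{Base packing}~\cite{Edm}. If $N\dim X(T)\le|T|$ for all $T$, then the code $X$ has $N$ disjoint information sets. This holds over any field.
\item \emph{Kolmogorov--Rogozin inequality}~\cite{Rog}. If $N$ independent integer random variables take each value with probability at most $1/2$, then their sum takes each value with probability $O(N^{-1/2})$.
\end{itemize}

\section{A Stability Theorem for Group Codes}\label{sec:stab}
For a transitive code $X$ of dimension $j$ and rate $\rho$, define its \emph{slack}
\[
\Delta(X)=\alpha_0j-\ln W_X(\beta\rho)=F_X(\beta\rho)-\gamma_0j.
\]
It is nonnegative by Lemma~\ref{lem:ex}. It vanishes for the whole space, and it is unchanged if all coordinates are repeated equally often. We show that group codes of small slack are close to these examples.

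\begin{lemma}\label{lem:pair}
For each $\xi\in(0,1)$ there is $c>0$ with the following property. Let $X$ be a transitive projective code of dimension $j$ and rate $\rho\le1-\xi$, with $\Delta(X)\le cj$. Let $\mathbf x$ have the Gibbs distribution with $\lambda=\beta\rho$. Then $\Ent(\mathbf x_{i'}-a\mathbf x_i)\le\alpha_0/2$ for some $i\ne i'$ and $a\in\F_q^*$.
\end{lemma}
\begin{proof}
Suppose not, and take a sequence of counterexamples with $\Delta(X)=o(j)$. Let $m=j/\rho$ and $p=\Pr[\mathbf x_1\neq0]$. The nonzero values of $\mathbf x_1$ are equally likely. We have $\alpha_0j-o(j)=\Ent(\mathbf x)-\beta pj\le j(\Ent(\mathbf x_1)-\beta p)\le\alpha_0j$. Hence
\begin{equation}\label{eq:tight}
p=\delta+o(1),\qquad \Ent(\mathbf x_1)=\alpha_0+\beta\delta+o(1),\qquad j\Ent(\mathbf x_1)-\Ent(\mathbf x)=o(j).
\end{equation}

Give the coordinates independent exponential clocks of rate $1$. Let $S_\tau$ be the set of those that have rung by time $\tau$, and let $\Omega_\tau$ be the set of coordinates outside the span of $S_\tau$. For any set function $f$,
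\begin{equation}\label{eq:der}
\frac{d}{d\tau}\E f(S_\tau)=\E\sum_i\bigl(f(S_\tau\cup\{i\})-f(S_\tau)\bigr).
\end{equation}
Let $\varphi(\tau)$ be the probability that $i$ is outside the span of $S_\tau\setminus\{i\}$. Then $u(\tau):=\Pr[i\in\Omega_\tau]=e^{-\tau}\varphi(\tau)$. By \eqref{eq:der}, $j(\tau):=j-\E\rank S_\tau=m\int_\tau^\infty u$. Put $\tau_0=\xi\rho/8$.

\emph{Step 1: $\varphi$ is bounded away from $0$ and $1$ on $[2\tau_0,4\tau_0]$.}
Let $W(S)$ be the sum of $e^{-\lambda\wt(x)}$ over the codewords vanishing on $S$. Then $W(S)=\E_Qq^{j-\rank(S\cup Q)}$, where $Q$ contains each coordinate independently with probability $1-e^{-\lambda}$. Since
\[
\rank(S\cup Q)+\rank(\{i\}\cup Q')\ge\rank(S\cup\{i\}\cup Q\cup Q')+\rank(Q\cap Q'),
\]
the four functions theorem gives $W(S)W(\{i\})\le W(S\cup\{i\})W(\emptyset)$. This says that $p_i(S):=\Pr[\mathbf x_i\ne0\mid\mathbf x_S=0]\le p$. By \eqref{eq:der},
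\begin{equation}\label{eq:area}
j(\tau)\ln\frac1{1-p}-\E\ln W(S_\tau)=\int_\tau^\infty\E\sum_{i\in\Omega_{\tau'}}\ln\frac{1-p_i(S_{\tau'})}{1-p}\,d\tau'.
\end{equation}
Each logarithm on the right is at least $p-p_i(S_{\tau'})\ge0$, and the left side is $o(j)$ at $\tau=0$. So both sides are $o(j)$ for all $\tau$, and some $\tau\in[\tau_0,2\tau_0]$ satisfies $\rho\,\E\sum_{i\in\Omega_\tau}(p-p_i(S_\tau))=o(j)$. Bounding the entropy of $\mathbf x$, conditioned on $\mathbf x_S=0$, through an information set gives
\[
\ln W(S)\le\Ent(\mathbf x_1)(j-\rank S)-\beta\rho\sum_ip_i(S).
\]
At the chosen $\tau$, this and \eqref{eq:area} yield $\alpha_0j(\tau)\le(\alpha_0+\beta\delta)j(\tau)-\beta\delta ju(\tau)+o(j)$. Hence
\[
ju(\tau)\le j(\tau)+o(j)\le j-\tau mu(\tau)+o(j).
\]
With $b=\tau/\rho\in[\xi/8,\xi/4]$ we obtain $\varphi(\tau)\le e^{b(1-\xi)}/(1+b)+o(1)\le1-\eta$, where $\eta>0$ depends only on $\xi$.

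By Lemma~\ref{lem:ex}, every set $S$ has rank at least $\rho|S|$. So the span of $S_\tau$ contains at most $|S_\tau|/\rho$ coordinates, and $1-\varphi(\tau)\le\tau/\rho$ for all $\tau$. Since $\varphi$ is nonincreasing, $1/2\le\varphi\le1-\eta$ on $[2\tau_0,4\tau_0]$.

\emph{Step 2: many coordinates become proportional.}
Call $i\in\Omega_\tau$ \emph{paired} if it is proportional, modulo the span of $S_\tau$, to another coordinate of $\Omega_\tau$. Apply Lemma~\ref{lem:mar} to the subsets of $[m]\setminus\{i\}$ that do not span $i$. By \eqref{eq:der}, $\E N=-\varphi'(\tau)$. Hence $\E N\le1/\tau_0$ on a subset of $[2\tau_0,4\tau_0]$ of measure at least $\tau_0$. On this subset
\[
\Pr[N>0]\ge(\E\sqrt N)^2/\E N\ge\eta^2/16.
\]
The event $i\notin S_\tau$ is independent of $N$ and has probability at least $1/2$. If it occurs and $N>0$, then $i$ is paired. So the expected number of paired coordinates has integral at least $m\tau_0\eta^2/32=\Omega(j)$.

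\emph{Step 3: conclusion.}
By \eqref{eq:der} and \eqref{eq:tight}, the mutual informations satisfy
\[
\int_0^\infty\E\sum_{i\in\Omega_\tau}I(\mathbf x_i;\mathbf x_{S_\tau})\,d\tau=j\Ent(\mathbf x_1)-\Ent(\mathbf x)=o(j).
\]
The paired coordinates split into proportionality classes of size at least two. By Step~2, for some set $S$ one class contains $i\ne i'$ with $I(\mathbf x_i;\mathbf x_S)=o(1)$ and $I(\mathbf x_{i'};\mathbf x_S)=o(1)$. For some $a\neq0$, the variable $\mathbf y=\mathbf x_{i'}-a\mathbf x_i$ is a function of $\mathbf x_S$. Pinsker's inequality, used twice, gives
\[
(1-p)\Pr[\mathbf y\ne0]-o(1)\le\Pr[\mathbf y\ne0,\mathbf x_{i'}=0]=\Pr[\mathbf y\ne0,a\mathbf x_i=-\mathbf y]\le\frac p{q-1}\Pr[\mathbf y\ne0]+o(1).
\]
As $1-\delta>\delta/(q-1)$, we get $\Pr[\mathbf y\neq0]=o(1)$. Thus $\Ent(\mathbf y)=o(1)$, a contradiction.
\end{proof}

We view $\F_q[G]$ as the space of functions on $G$. A right ideal $J$ is then a transitive code. For $K\le G$, let $J^K$ be the right ideal of words in $J$ that are invariant under \emph{left} translation by $K$.

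\begin{thm}\label{thm:stab}
There is $c_*>0$, depending only on $q$ and $\delta$, with the following property. Let $G$ be a finite $\ell$-group for a prime $\ell>q$, and let $J\subseteq\F_q[G]$ be a right ideal. Then either $\Delta(J)\ge c_*\dim J$, or some subgroup $K$ satisfies
\[
\Delta(J)\ge c_*\bigl((\dim J-\dim J^K)+([G:K]-\dim J^K)\bigr).
\]
\end{thm}
\begin{proof}
If $J\ne0$, the coordinates proportional to the identity coordinate form a subgroup $K$. The constants of proportionality define a homomorphism $K\to\F_q^*$, which is trivial since $\ell>q$. So $J$ is the $|K|$-fold repetition of a transitive projective code of length $m=[G:K]$. Call the rate $\rho$ of this code the \emph{reduced rate} of $J$.

Suppose that $\rho>1-\xi$. By \eqref{eq:dual}, and Lemma~\ref{lem:ex} for the dual code,
\[
\Delta(J)\ge m\bigl(\gamma(\beta\rho)-\rho\gamma_0\bigr)-q\theta^{1/\xi}(1-\rho)m.
\]
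Strict concavity gives $\gamma(\beta\rho)-\rho\gamma_0\ge2c'(1-\rho)$ on $[1/2,1]$ for some $c'>0$. Fix $\xi\le1/2$ with $q\theta^{1/\xi}\le c'$. Then $\Delta(J)\ge c'([G:K]-\dim J)$.

Now suppose that $\rho\le1-\xi$, and let $c\le\alpha_0/2$ be as in Lemma~\ref{lem:pair}. We claim that some right ideal $J_1\subsetneq J$ satisfies
\[
\Delta(J)\ge\Delta(J_1)+c\dim(J/J_1).
\]
If $\Delta(J)>c\dim J$, take $J_1=0$. Otherwise Lemma~\ref{lem:pair} gives a nonzero functional of entropy at most $\alpha_0/2$. Let $J_1$ be the common kernel of its right translates. Choosing a basis among the translates gives $\Ent(\mathbf x\bmod J_1)\le\frac{\alpha_0}2\dim(J/J_1)$. By the chain rule and \eqref{eq:coset}, with $\lambda=\beta\dim J/|G|$,
\[
\ln W_J(\lambda)=\Ent(\mathbf x)-\lambda\E\wt(\mathbf x)\le\Ent(\mathbf x\bmod J_1)+\ln W_{J_1}(\lambda).
\]
The claim follows because $W_{J_1}$ is nonincreasing.

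Repeat this step until the ideal is zero or has reduced rate above $1-\xi$. In the second case, the final ideal lies in $J^K$ for its own subgroup $K$. The theorem follows with $c_*=\min(c,c')$.
\end{proof}

\section{Choosing the Coordinates Using the Heisenberg Group}\label{sec:heis}
Fix $0<\varepsilon_0\le1/3$ with $\delta/(1-\varepsilon_0)<1-1/q$. Put $C_0=2(3\ln q+1)/\varepsilon_0$, and fix a prime $\ell>\max(q,2C_0/c_*)$. For large $n$, let $L$ be the least power of $\ell$ with $L\ge\ln^4n$. Put $s_0=\lceil5\log_2L\rceil+23$, let $s$ be the largest integer with $L^{2s+4s_0}\le n$, and set
\[
D=L^s,\qquad h=DL^{-s_0-4}.
\]
Let $\omega$ be the standard symplectic form on $\F_L^{2s}$. The Heisenberg group is $G=\F_L^{2s}\times\F_L$, with product $(v,a)(v',a')=(v+v',a+a'+\frac12\omega(v,v'))$. It has order $LD^2$ and center $Z=0\times\F_L$. We identify an additive subgroup $H\subseteq\F_L^{2s}$ on which $\omega$ vanishes with $H\times0\le G$.

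Let $\kappa>0$ be a small constant, to be fixed in Section~\ref{sec:main}. Put
\[
r=\frac{|G|}h,\quad t_0=\Bigl\lfloor\frac{\varepsilon_0n}{|G|}\Bigr\rfloor,\quad t=\Bigl\lfloor\frac{n-t_0|G|}{r+\kappa}\Bigr\rfloor,\quad n'=t_0|G|+tr,\quad n_0=n-n'.
\]
Since $r=DL^{s_0+5}$ and $n\ge D^2L^{4s_0}$, we have
\begin{equation}\label{eq:par}
t=(1-\varepsilon_0+o(1))\frac{nh}{|G|}\ge DL^{s_0+10},\qquad n_0=(\kappa+o(1))t,\qquad\frac n{|G|}\ge L^2.
\end{equation}

The $n$ coordinates consist of $t$ \emph{short blocks} $G/H_b$ with $b\in[t]$, then $t_0$ \emph{regular blocks} $G/H_b$ with $H_b=1$, and a \emph{tail} of $n_0$ coordinates. The group $G$ acts on the blocks from the left and fixes the tail. Independently for each $b\in[t]$, choose a uniform isotropic $\F_L$-subspace $B_b$ of dimension $s-s_0$. Let $H_b$ be a uniform $\F_\ell$-subspace of $B_b$ of index $L^4$, so that $|H_b|=h$.

Let $U\subseteq\F_q[G]$ be the ideal of functions that sum to zero on every coset of $Z$. It is a semisimple algebra of dimension $(L-1)D^2$. For a right ideal $J\subseteq U$, let $J_b$ be the code on $G/H_b$ formed by the words of $J$ that are invariant under \emph{right} translation by $H_b$.

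We recall the Stone--von Neumann theorem over $\overline{\F}_q$, which applies since $\ell\nmid q$. For each nontrivial character $\psi$ of $Z$ there is one irreducible module $V=V_\psi$ with central character $\psi$, and $\dim V=D$. Let $B$ be an isotropic $\F_L$-subspace. Then $V$ is the direct sum of its eigenspaces $V[\chi]$, $\chi\in\widehat B$, and $G/(B^\perp\times Z)$ permutes them regularly. Each $V[\chi]$ is the irreducible module, with central character $\psi$, of the Heisenberg group of any complement of $B$ in $B^\perp$.

If $K\le G$ and $K\cap Z=1$, then $K$ is abelian of order at most $D$, and $G$ permutes its eigenspaces in $V$ transitively. So the $K$-fixed vectors account for exactly $1/|K|$ of the dimension of any left or right $U$-module. In particular $J_b$ has rate $\dim J/|G|$. We write
\[
\ex_b(J)=\ex(J_b,\dim J/|G|).
\]
This is zero on regular blocks. To bound it on short blocks, put $V[T]=\bigoplus_{\chi\in T}V[\chi]$, and for a subspace $E\subseteq V$ define
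\[
\iota(E,B)=\max_{T\subseteq\widehat B}\Bigl(\dim(E\cap V[T])-\frac{|T|}{|B|}\dim E\Bigr).
\]
We bound $\iota$ by alternating an uncertainty principle with hashing. Fawzi, Hayden and Sen~\cite{FHS} used such a recursion over $\mathbb C$. Here dimension counts take the place of norms.

\begin{lemma}\label{lem:line}
Let $V=V_\psi$ for the Heisenberg group of $\F_L^{2s'}$, where $s'\ge s_0$. For a fixed subspace $E\subseteq V$ and a uniform $\F_L$-line $P$ through the origin, $\E\,\iota(E,P)\le2L^{-2}\dim E$.
\end{lemma}
\begin{proof}
Let a finite group act on $V$, and suppose that every nonzero invariant subspace has dimension at least $d_0$. For a uniform group element $g$ and subspaces $E',E''$, we claim that
\begin{equation}\label{eq:avg}
\E_g\dim(gE'\cap E'')\le\dim E'\cdot\dim E''/d_0.
\end{equation}
Let $a$ be the largest value of $\E_g\dim(gE'\cap E'')/\dim E''$ over $E''\ne0$. By Lemma~\ref{lem:super}, applied to $\E_g\dim(gE'\cap E'')-a\dim E''$, it is attained at a nonzero invariant subspace. So $a\le\dim E'/d_0$, which proves \eqref{eq:avg}.

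Put $j=\lceil5\log_2L\rceil$. For $i=1,\dots,j$, choose $v_i$ uniformly in $\{v_1,\dots,v_{i-1}\}^\perp$. Let $\Lambda$ be a uniform maximal isotropic subspace containing these vectors, and let $P$ be a uniform line in $\Lambda$. By symmetry $P$ is a uniform line. The eigenspaces of $\Lambda$ are lines, so $E$ is a code with coordinate set $\widehat\Lambda$.

Let $e=\dim E>0$. We look for a union $I$ of disjoint information sets with $|I|\ge L^5$. If $e\ge L^5$, one information set suffices. Otherwise put $E_0=E$ and $E_i=E_{i-1}+v_iE_{i-1}$, so that $\dim E_{i-1}\le L^{10}$. Apply \eqref{eq:avg} to $\{v_1,\dots,v_{i-1}\}^\perp\times Z$, with $d_0=L^{s'-j}\ge L^{23}$. It shows that all $j$ sums are direct, except with probability at most $jL^{-3}\le L^{-2}$. When they are direct, the translates of $E(T)$ span at least $2^j\dim E(T)$ dimensions, and they are supported in $T$. By base packing, $E$ then has $2^j\ge L^5$ disjoint information sets.

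Given $I$, we have $\dim E(T)\le e|I\cap T|/|I|$ for all $T\subseteq\widehat\Lambda$. So $\iota(E,P)/e$ is at most the total variation distance from uniform of the restriction to $P$ of a uniform $\chi\in I$. Two distinct characters agree on $P$ with probability at most $1/L$. The expected collision probability is therefore at most $1/L+1/|I|$. By Cauchy--Schwarz, the expected distance is at most $\sqrt{L/|I|}\le L^{-2}$.
\end{proof}

\begin{lemma}\label{lem:iso}
For fixed $E\subseteq V_\psi$ and $b\in[t]$, we have $\E\,\iota(E,B_b)\le2sL^{-2}\dim E\le\dim E/(8L)$.
\end{lemma}
\begin{proof}
Build $B_b$ one line at a time. Given $B$, add a uniform line $P$ from a fixed complement of $B$ in $B^\perp$.

For an ordering of $\widehat B$, let $E_\chi$ be the projection to $V[\chi]$ of those vectors of $E$ whose earlier components vanish. For $a\in[0,1]^{\widehat B}$, ordering by increasing $a_\chi$ gives
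\begin{equation}\label{eq:mm}
\sum_\chi a_\chi\Bigl(\dim E_\chi-\frac{\dim E}{|B|}\Bigr)\le\iota(E,B),
\end{equation}
by integration over level sets as in Lemma~\ref{lem:ex}. By the minimax theorem, one distribution on orderings satisfies \eqref{eq:mm} in expectation for all $a$. This distribution does not depend on $P$.

Let $T\subseteq\widehat B\times\widehat P$ have density $a_\chi$ over $\chi$. Filtering $E\cap V[T]$ by any ordering gives
\[
\dim(E\cap V[T])\le\sum_\chi\bigl(a_\chi\dim E_\chi+\iota(E_\chi,P)\bigr).
\]
Averaging over orderings yields $\iota(E,B+P)\le\iota(E,B)+\E\sum_\chi\iota(E_\chi,P)$. By Lemma~\ref{lem:line}, the last term has mean at most $2L^{-2}\dim E$ over $P$. There are at most $s\le\ln n$ steps.
\end{proof}

There are too many subspaces for a direct union bound. We use the idea of sample compression~\cite{LW}, with a potential modeled on the matrix Chernoff bound~\cite{AW}.

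\begin{thm}\label{thm:bal}
With probability $1-o(1)$, every right ideal $J\subseteq U$ satisfies
\[
\sum_b\ex_b(J)\le\frac{n}{|G|}\cdot\frac{\dim J}{L}.
\]
\end{thm}
\begin{proof}
Put $\eta=1/(2L)$. We first show that, with probability $1-o(1)$,
\begin{equation}\label{eq:allE}
\frac1t\sum_{b\in[t]}\iota(E,B_b)\le2\eta\dim E\qquad\text{for all $\psi$ and all $E\subseteq V_\psi$.}
\end{equation}
Let $a=\eta/6$ and $k_0=\lfloor\ln D/(a\eta)\rfloor+1\le L^3$. For $T\subseteq\widehat B_b$, put $f_{b,T}(E)=\dim(E\cap V[T])-\frac{|T|}{|B_b|}\dim E$. Given a sum $f$ of at most $k_0$ such functions and a real $u$, let $\Phi(u)$ be the maximum of $f(E)-u\dim E$, and let $E_u$ be its largest maximizer. Call the subspaces $E_u$ \emph{special}.

For each $f$ they form a chain, by Lemma~\ref{lem:super}. So special subspaces have $e^{O(k_0D)}$ descriptions in all, and each description involves at most $k_0$ of the $B_b$. Condition on these $B_b$, and apply Lemma~\ref{lem:iso} and Hoeffding's inequality to the others. The average in \eqref{eq:allE} is at most $\frac\eta2\dim E$ for that subspace, except with probability $e^{-\Omega(\eta^2t)}$. By \eqref{eq:par}, with probability $1-o(1)$ this bound holds for all special subspaces. Assume that it does.

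Suppose that $E^*$ violates \eqref{eq:allE}. Choose $f_b=f_{b,T_b}$ with $f_b(E^*)=\iota(E^*,B_b)$. Starting from $f=0$, add $k_0$ independent uniform choices of $f_b$. Track the potential $\Psi=\int_{\mathbb R}\Phi(u)e^{au}du$, which starts at $D/a^2$. Since $\Phi'(u)=-\dim E_u$ almost everywhere, $\int\dim E_u\,e^{au}du=a\Psi$.

Both $\dim+f_b$ and $\dim-f_b$ are nondecreasing. By Lemma~\ref{lem:super}, after $f_b$ is added the largest maximizer at $u$ lies between $E_{u+1}$ and $E_{u-1}$. Hence $\Phi(u)$ increases by at most
\[
f_b(E_u)+\dim E_{u-1}-\dim E_{u+1}.
\]
As $E_u$ is special, the first term has mean at most $\frac\eta2\dim E_u$. So each step multiplies $\E\Psi$ by at most $1+a(\eta/2+e^a-e^{-a})\le e^{a\eta}$. On the other hand, $\Phi(u)\ge\max(0,f(E^*)-u\dim E^*)$. By Jensen's inequality, the final $\E\Psi$ is at least $e^{2a\eta k_0}/a^2$. Thus $e^{a\eta k_0}\le D$, a contradiction. This proves \eqref{eq:allE}.

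Now let $J$ be a right ideal, and extend scalars to $\overline\F_q$. This does not change the excess. Then $J=\bigoplus_\psi E_\psi\otimes V_\psi^*$ for subspaces $E_\psi\subseteq V_\psi$, where $w\otimes\phi$ is the function $g\mapsto\phi(g^{-1}w)$. Fix $b\in[t]$, and write $B=B_b$ and $N=B^\perp\times Z$. Right translation by $N$ acts on $G/H_b$ and preserves $J_b$. By Lemma~\ref{lem:super}, $\ex_b(J)$ is attained at a set $T$ that is a union of cosets of $N$.

Under right translation by $B\times Z$, the space $J_b(T)$ splits into its intersections with the spaces $E_\psi\otimes V_\psi[\chi]^*$. Here $\chi$ ranges over the $|B|/h$ characters of $B$ that are trivial on $H_b$. Let $\phi_i$ be a basis of $V_\psi[\chi]^*$. Since $N$ is irreducible on $V_\psi[\chi]$, the function $\sum_iw_i\otimes\phi_i$ vanishes on $gN$ exactly when every $w_i$ has zero component in $gV_\psi[\chi]$. So the intersection is $(E_\psi\cap V_\psi[T'])\otimes V_\psi[\chi]^*$, where $T'\subseteq\widehat B$ has the same density as $T$. It follows that
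\[
\ex_b(J)\le\frac Dh\sum_\psi\iota(E_\psi,B_b).
\]
Sum over $b$, and use \eqref{eq:allE}, $\dim J=D\sum_\psi\dim E_\psi$ and $t/h\le n/|G|$.
\end{proof}

\begin{lemma}\label{lem:int}
With probability $1-o(1)$, the following holds for every nonzero $\F_\ell$-subspace $A\subseteq\F_L^{2s}$ with $|A|\le D$. Put $\pi=|A|h/D^2\le L^{-4}$. The number of $b$ with $|A\cap H_b|=\ell$ lies between $t\pi/(4\ell)$ and $2t\pi$. The number with $|A\cap H_b|>\ell$ is at most $4t\pi/L^3$.
\end{lemma}
\begin{proof}
A nonzero vector lies in $H_b$ with probability $(h-1)/(D^2-1)$. So $N=|A\cap H_b|-1$ has mean in $[\pi/2,\pi]$. Let $v,v'$ be independent over $\F_\ell$. Then $\Pr[v'\in H_b\mid v\in H_b]\le L^{-4}$. If $v'\notin\F_Lv$, passing to $v^\perp/\F_Lv$ improves this bound to $hL/D^2$. Hence the expected number of ordered independent pairs in $A\cap H_b$ is at most $\pi(L^{-3}+L\pi)\le2\pi/L^3$.

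If $N\ge\ell$, there are at least $N$ such pairs. Therefore $\E[N;N\ge\ell]\le2\pi/L^3$, and $\pi/(3\ell)\le\Pr[N=\ell-1]\le\pi$. By \eqref{eq:par}, $t\pi/L^3\ge L^3$. Apply the Chernoff bound and a union bound over the $e^{O(\ln^2n)}$ subspaces $A$.
\end{proof}

From now on we fix subgroups $H_b$ satisfying Theorem~\ref{thm:bal} and Lemma~\ref{lem:int}.

\section{The Improvement of the Gilbert--Varshamov Bound}\label{sec:main}
Call a word \emph{bad} if its weight is at most $\delta n$. Let $k$ be the largest integer with
\begin{equation}\label{eq:k}
q^k\Vol_q(n,d-1)/q^n\le|G|t/L.
\end{equation}
The right side is $\Theta(nh/L)=n^{3/2}L^{-O(s_0)}=n^{3/2}e^{-O((\ln\ln n)^2)}$. By passing to subcodes, it suffices to construct an $[n,k,d]_q$ code for this $k$.

Let $\sigma\ge2n_0$ be the least integer for which $k'=k-\sigma$ has the form $\mu(L-1)D$ with $\mu$ an integer. Then $\sigma=(2\kappa+o(1))t$. By \eqref{eq:vol}, $k\ln q=Rn+O(\ln n)$. Since $\gamma_0<\ln q$, we get
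\begin{equation}\label{eq:rate}
k'\ln q=(R+o(1))n,\qquad k'\ln q+\beta\delta n\le\gamma_0n'-n_0/2.
\end{equation}

Let $Y\subseteq U$ be the left ideal of words invariant under right translation by a fixed maximal isotropic subspace. It has dimension $(L-1)D$, so the message space $Y^\mu$ has dimension $k'$. Choose $\Gamma_{ib}\in U_b$ independently and uniformly. Encode $u\in Y^\mu$ as the word $c(u)$ that equals $\sum_iu_i\Gamma_{ib}$ on block $b$ and is zero on the tail. This map is linear and commutes with $G$.

Put $J(u)=\sum_iu_iU$. The blocks of $c(u)$ are independent and uniform in the codes $J(u)_b$. Call $u$ \emph{generic} if $J(u)=U$, and \emph{degenerate} if $0\ne J(u)\ne U$. For a right ideal $J\subseteq U$, write
\[
\rho_J=\dim J/\dim U,\qquad F(J,\lambda)=\sum_bF_{J_b}(\lambda).
\]
At most $|J\cap Y|^\mu=q^{\rho_Jk'}$ messages have $J(u)=J$. By Markov's inequality and \eqref{eq:coset}, for every $y\in\F_q^n$ and $\lambda\ge0$,
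\begin{equation}\label{eq:first}
\E\bigl|\{u:J(u)=J,\ c(u)+y\text{ is bad}\}\bigr|\le\exp\bigl(\rho_Jk'\ln q+\lambda\delta n-F(J,\lambda)\bigr).
\end{equation}

We first treat ideals close to $U^K$, for which Theorem~\ref{thm:stab} gives too little slack.

\begin{lemma}\label{lem:near}
Let $K\le G$ with $K\cap Z=1$, and let $J\subseteq U$ be a right ideal. Put $j_+=\dim J-\dim J^K$ and $j_-=\dim U^K-\dim J^K$. Suppose that $j_++j_-=O([G:K]/L)$. Then
\[
F\Bigl(J,\frac\beta{|K|}\Bigr)\ge\frac{\gamma_0n'}{|K|}+c_0t\cdot\mathbf 1[K\ne1]+\frac n{|G|}\bigl(j_+\ln q-o(j_++j_-)\bigr)-o(1),
\]
uniformly in $J$ and $K$. Here $c_0>0$ is a constant independent of $\kappa$.
\end{lemma}
\begin{proof}
Put $\lambda=\beta/|K|$, and let $A$ be the image of $K$ in $\F_L^{2s}$. Call block $b$ \emph{clean} if $A\cap H_b=0$.

\emph{Clean blocks.} Here $KZ$ acts freely. View $X=(J^K)_b$ as a code on the $m=[G:H_b]/|K|$ orbits of $K$. The standard inner product is nondegenerate on $U^K$, so the right ideal $I=U^K\cap(J^K)^\perp$ has dimension $j_-$. The dual $X^\perp$ is the direct sum of $I_b$ and the code of $Z$-invariant words.

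Put $p=j_-/[G:K]+1/L=O(1/L)$. By Lemma~\ref{lem:super}, $\ex(X^\perp,p)$ is attained at a $Z$-invariant set, and the subcode supported there splits along this direct sum. Hence $\ex(X^\perp,p)\le\ex_b(I)$. Lemma~\ref{lem:ex} gives
\begin{equation}\label{eq:minus}
\ln\sum_{v\in X^\perp}\theta^{\wt(v)}\le\ex_b(I)\ln q+o(1/n).
\end{equation}

Fix $w\in J_b$. For a $K$-orbit $O$ and $a\in\F_q$, let $p_{O,a}$ be the fraction of $O$ on which $w=-a$, and put $f_O(a)=z^{1-p_{O,a}}$. The function $x\mapsto z^{1-x}$ has second derivative at least $\beta^2z$ on $[0,1]$. So, with $c=\beta^2z/(2q)$,
\[
\hat f_O(0)\le\exp\Bigl(-\gamma_0-c\sum_ap_{O,a}(1-p_{O,a})\Bigr).
\]
Moreover, $\sum_{O,a}p_{O,a}(1-p_{O,a})=\E_{g\in K}\wt(w-gw)/|K|$. Choose generators $g_1,\dots,g_e$ of $K$ with $1\le e\le\ln n$. The triangle inequality gives $\wt(w-g_iw)\le2\E_{g\in K}\wt(w-gw)$. With $\lambda'=c/(2e|K|)$, inequality \eqref{eq:dual} now yields
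\begin{equation}\label{eq:pen}
W_{w+(J^K)_b}(\lambda)\le|X|\exp\Bigl(-\gamma_0m-\lambda'\sum_i\wt(w-g_iw)\Bigr)\sum_{v\in X^\perp}\theta^{\wt(v)}.
\end{equation}

The map $w\mapsto(w-g_iw)_i$ embeds the right module $J/J^K$ in $U^e$. Let $I^{(i)}$ be the right ideal formed by the $i$th components of those images whose earlier components vanish. These ideals have total dimension $j_+$, so each has rate $O(1/(L|K|))$. Use \eqref{eq:coset} in each component, and then Lemma~\ref{lem:ex} with $p$ of this order. Since $\lambda'/p=\Omega(\ln^3n)$, we obtain
\[
\sum_{w\in J_b/(J^K)_b}e^{-\lambda'\sum_i\wt(w-g_iw)}\le\prod_iW_{I^{(i)}_b}(\lambda')\le\exp\Bigl(\sum_i\ex_b(I^{(i)})\ln q+o(1/n)\Bigr).
\]
Together with \eqref{eq:minus} and \eqref{eq:pen}, this gives
\begin{equation}\label{eq:clean}
F_{J_b}(\lambda)\ge\gamma_0m+\Bigl(\frac{j_+}{|H_b|}-\ex_b(I)-\sum_i\ex_b(I^{(i)})\Bigr)\ln q-o(1/n).
\end{equation}

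\emph{Other blocks.} These occur only if $K\ne1$. By \eqref{eq:coset} and the inclusion $J^K\subseteq U^K$,
\[
F_{J_b}(\lambda)\ge F_{(J^K)_b}(\lambda)\ge F_{(U^K)_b}(\lambda)-\frac{j_-}h\ln q.
\]
If $|A\cap H_b|>\ell$, we only use $F_{(U^K)_b}\ge0$.

Suppose that $A\cap H_b=\langle v\rangle$ has order $\ell$. The stabilizer of $gH_b$ in $KZ$ is generated by $g(v,0)g^{-1}$, whose central coordinate is uniform for uniform $g$. So a $1/L$ fraction of the block lies in $K$-orbits of size $|K|/\ell$, and the rest lies in orbits of size $|K|$. The group $Z$ permutes the $K$-orbits in classes of size at least $L/\ell$. On the $K$-orbits, the dual of $(U^K)_b$ consists of the words that are constant on each class. By \eqref{eq:dual},
\[
F_{(U^K)_b}(\lambda)\ge\sum_O\gamma(\lambda|O|)-o(1/n)=\frac r{|K|}\Bigl(\gamma_0+\frac{\ell\gamma(\beta/\ell)-\gamma_0}L\Bigr)-o(1/n).
\]
The constant $c'=\ell\gamma(\beta/\ell)-\gamma_0$ is positive by strict concavity.

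\emph{Summation.} Take $\pi$ from Lemma~\ref{lem:int}, so that $r\pi/|K|=L$. Compared with $\gamma_0r/|K|$ per block, the blocks that are not clean gain at least
\[
\frac r{|K|}\Bigl(\frac{c'}L\cdot\frac{t\pi}{4\ell}-\gamma_0\frac{4t\pi}{L^3}\Bigr)\ge\frac{c't}{5\ell},
\]
apart from the terms in $j_-$. They form an $o(1)$ fraction of the short blocks, and $\sum_b1/|H_b|=n'/|G|$. Sum \eqref{eq:clean} over the clean blocks and bound the excesses by Theorem~\ref{thm:bal}. The lemma follows with $c_0=c'/(5\ell)$.
\end{proof}

\begin{thm}\label{thm:deg}
For every $y\in\F_q^n$, the probability that $c(u)+y$ is bad for some degenerate $u$ is at most $e^{-c_0t/2}$.
\end{thm}
\begin{proof}
We sum \eqref{eq:first} over $0\ne J\ne U$. The algebra $U$ has fewer than $L$ simple modules, each of dimension at least $D$. So there are at most $L^{j/D}\le q^j$ isomorphism types of modules of dimension $j$. Each has $q^j$ homomorphisms to $U$ and $q^j$ from $U$. Hence a subquotient of $U$ has at most $q^{2j}$ submodules of dimension $j$, and at most $q^{2j}$ of codimension $j$. There are none for $0<j<D$.

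\emph{Case 1: $\Delta(J)\ge C_0\dim J/L$.} Take $\lambda=\beta\rho_J$, and note that $\lambda\ge\beta\dim J/|G|$. Use the definition of $\Delta$ on the regular blocks, and Lemma~\ref{lem:ex} and Theorem~\ref{thm:bal} on the short blocks. This gives
\[
F(J,\lambda)\ge\gamma_0n'\frac{\dim J}{|G|}+t_0\Delta(J)-\frac n{|G|}\cdot\frac{\dim J}L\ln q.
\]
By \eqref{eq:rate} and the choice of $C_0$, the exponent in \eqref{eq:first} is at most
\[
\frac{n\dim J}{|G|}\Bigl(\frac{\gamma_0}{L-1}+\frac{\ln q}L\Bigr)-t_0\Delta(J)\le-\frac{n\dim J}{|G|L}.
\]
By \eqref{eq:par} and the count above, these ideals contribute $e^{-\Omega(nD/(|G|L))}\le e^{-Lt}$.

\emph{Case 2: $\Delta(J)<C_0\dim J/L$.} By Theorem~\ref{thm:stab}, some $K$ satisfies
\[
(\dim J-\dim J^K)+([G:K]-\dim J^K)<\frac{C_0\dim J}{c_*L}.
\]
In particular $\dim J\le2[G:K]$. The second bracket is at least $[G:K]-\dim U^K=[G:K]\,|K\cap Z|/L$. So $|K\cap Z|<2C_0/c_*<\ell$, which forces $K\cap Z=1$. Thus Lemma~\ref{lem:near} applies.

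Take $\lambda=\beta/|K|$. We have $\rho_J=1/|K|+(j_+-j_-)/\dim U$. By \eqref{eq:rate}, the exponent in \eqref{eq:first} is at most
\[
-c_0t\cdot\mathbf 1[K\ne1]-\frac n{|G|}\bigl((\ln q-R-o(1))j_++(R-o(1))j_-\bigr)+o(1).
\]
At most $q^{2(j_++j_-)}$ ideals correspond to given $K$, $j_+$ and $j_-$. So each of the $e^{O(\ln^2n)}$ subgroups $K\ne1$ contributes $O(e^{-c_0t})$. For $K=1$ we have $j_-\ge D$, and the contribution is at most $e^{-Lt}$.
\end{proof}

Let $M\cong\F_q^t\times\F_q^{n_0}$ be the space of words that vanish on the regular blocks, are constant on each short block, and are arbitrary on the tail. The group $G$ fixes $M$ pointwise. Let $w(y)$ be the weight of $y$ on the tail. Let $\mathcal B$ be the set of $y\in M$ such that $c(u)+y$ is bad for some generic $u$.

\begin{lemma}\label{lem:gen}
For every $y\in M$,
\[
\Pr[y\in\mathcal B]=O\bigl(\sqrt{L/n}\bigr)\cdot|G|^{-1}q^{k'}e^{\beta\delta n-\gamma_0n'}z^{w(y)}.
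\]
\end{lemma}
\begin{proof}
For generic $u$, the restriction of $c(u)+y$ to the blocks is uniform among the words with prescribed sums on the $n'/L$ orbits of $Z$. Consider the product measure proportional to $z^{\wt}$. Under it, an orbit has any given sum with probability $(1+O(\theta^L))/q$. Given their sums, the orbits are independent, and the weight of each takes any given value with probability $O(L^{-1/2})$.

By the Kolmogorov--Rogozin inequality, the words with the prescribed sums and weight $i$ have measure $O(\sqrt{L/n})\,q^{-n'/L}$. Each has measure $z^ie^{-\alpha_0n'}$. So the restriction has weight $i$ with probability $O(\sqrt{L/n})\,e^{\beta i-\gamma_0n'}$. Sum over $i\le\delta n-w(y)$ and over $u$.

Finally, $G$ acts freely on generic messages, because $gu=u$ implies that $g$ fixes $J(u)=U$. So if $y\in\mathcal B$, then at least $|G|$ generic messages give bad words.
\end{proof}

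The last step is the one-check argument of~\cite{YZ2,Sag}, carried out inside $M$. The tail supplies the linear independence that it needs.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose $\varepsilon\in(0,\delta)$ with $\delta+\varepsilon<1-1/q$ such that
\begin{equation}\label{eq:eps}
a+p-\tfrac q{q-1}ap\ge\delta+2\varepsilon\qquad\text{whenever $a\ge\delta-\varepsilon$ and $|p-\delta|\le\varepsilon$.}
\end{equation}
This is possible because $2\delta-\frac q{q-1}\delta^2>\delta$ and the left side increases with $a$. Let
\[
\cL=\{y\in\mathcal B:|w(y)-\delta n_0|\le\varepsilon n_0\}.
\]
Let $\cL'$ be the set of $y\in M\setminus\cL$ such that $c(u)+y$ is bad for some $u$, possibly zero.

The mean of $z^{w(y)}$ over $M$ is $e^{-\gamma_0n_0}$. So Lemma~\ref{lem:gen}, \eqref{eq:vol} and \eqref{eq:k} give
\[
q^\sigma\,\E|\cL|/|M|=O\bigl(\sqrt{L/n}\bigr)\,q^ke^{-Rn}/|G|=O(t/\sqrt L).
\]
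Three kinds of words make up $\cL'$.
\begin{itemize}
\item When $y$ is weighted by $z^{w(y)}$, the tail weight is binomial with mean $\delta n_0$. So the same computation and Hoeffding's inequality show that $\mathcal B\setminus\cL$ has expected density $O(t)q^{-\sigma}e^{-2\varepsilon^2n_0}$.
\item The words $y$ arising from degenerate $u$ have expected density at most $e^{-c_0t/2}$, by Theorem~\ref{thm:deg}.
\item If $y$ itself is bad, then it is nonzero on at most $(\delta/(1-\varepsilon_0)+o(1))t$ short blocks. Such words have density at most $e^{-c_1t}$, with $c_1>0$ independent of $\kappa$.
\end{itemize}
Now fix $\kappa$ with $3\kappa\ln q<\min(c_0/2,c_1)$. Then $q^\sigma\E|\cL'|/|M|=o(1)$. Also, for $y=0$, Lemma~\ref{lem:gen}, Theorem~\ref{thm:deg} and \eqref{eq:rate} show that with probability $1-o(1)$ no $c(u)$ with $u\ne0$ is bad. By Markov's inequality, we can fix $(\Gamma_{ib})$ so that this holds and
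\[
\nu:=q^{\sigma+1}|\cL|/|M|=o(t),\qquad q^{\sigma+1}|\cL'|/|M|=o(1).
\]

The set $\cL$ is closed under nonzero scalars. Membership in it depends on the tail only through $w(y)$. So, given its other coordinates and its tail weight, a uniform $\mathbf y\in\cL$ has a tail that is uniform on a Hamming sphere. A uniform point of a sphere is a product measure conditioned on an event of probability at least $1/(n_0+1)$. By \eqref{eq:eps} and Hoeffding's inequality, every fixed $x\in M$ with $w(x)\ge(\delta-\varepsilon)n_0$ satisfies
\[
\Pr[w(x+\mathbf y)\le(\delta+\varepsilon)n_0]\le(n_0+1)e^{-2\varepsilon^2n_0}.
\]
By induction, for $2\le i\le n$, a sum of $i$ independent uniform elements of $\cL$ lies in $\cL$ with probability at most $e^{-\varepsilon^2n_0}$.

Let $\phi:\F_q^{\sigma+1}\to M$ be a uniformly random linear map, and put $S=\{v\ne0:\phi(v)\in\cL\}$. With probability $1-o(1)$, no nonzero $v$ has $\phi(v)\in\cL'$. If the lines through the points of $S$ are linearly dependent, then $S$ contains independent vectors $v_1,\dots,v_i$, with $i\ge2$, whose sum is also in $S$. The expected number of such sets is at most
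\[
\sum_{i\ge2}\frac{\nu^i}{i!}e^{-\varepsilon^2n_0}\le e^{\nu-\varepsilon^2n_0}=o(1).
\]
So we can fix $\phi$ such that no nonzero $v$ maps into $\cL'$ and these lines are independent. Then some hyperplane $Q\subseteq\F_q^{\sigma+1}$ misses $S$.

For nonzero $(u,v)\in Y^\mu\times Q$, the word $c(u)+\phi(v)$ is not bad. Hence these words form a linear code of dimension $k'+\sigma=k$ and minimum distance at least $d$.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{AGZ} E. B. Abuya, N. Gargava and Y. Zhao, Stochastically evolving ellipsoids with symmetries, arXiv:2606.05105.
\bibitem{AD} R. Ahlswede and D. E. Daykin, An inequality for the weights of two families of sets, their unions and intersections, \emph{Z. Wahrsch. Verw. Gebiete} 43 (1978).
\bibitem{AW} R. Ahlswede and A. Winter, Strong converse for identification via quantum channels, \emph{IEEE Trans. Inf. Theory} 48 (2002).
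\bibitem{BM} L. Bazzi and S. Mitter, Some randomized code constructions from group actions, \emph{IEEE Trans. Inf. Theory} 52 (2006).
\bibitem{Edm} J. Edmonds, Lehman's switching game and a theorem of Tutte and Nash-Williams, \emph{J. Res. Nat. Bur. Standards} 69B (1965).
\bibitem{FHS} O. Fawzi, P. Hayden and P. Sen, From low-distortion norm embeddings to explicit uncertainty relations and efficient information locking, \emph{J. ACM} 60 (2013).
\bibitem{GZ} P. Gaborit and G. Z\'emor, Asymptotic improvement of the Gilbert--Varshamov bound for linear codes, \emph{IEEE Trans. Inf. Theory} 54 (2008).
\bibitem{Gil} E. N. Gilbert, A comparison of signalling alphabets, \emph{Bell Syst. Tech. J.} 31 (1952).
\bibitem{HHLT} J. Hao, H. Huang, G. Livshyts and K. Tikhomirov, Distribution of the minimum distance of random linear codes, \emph{IEEE Trans. Inf. Theory} 68 (2022).
\bibitem{JV} T. Jiang and A. Vardy, Asymptotic improvement of the Gilbert--Varshamov bound on the size of binary codes, \emph{IEEE Trans. Inf. Theory} 50 (2004).
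\bibitem{LW} N. Littlestone and M. Warmuth, Relating data compression and learnability, manuscript, 1986.
\bibitem{Mar} G. A. Margulis, Probabilistic characteristics of graphs with large connectivity, \emph{Probl. Peredachi Inf.} 10 (1974).
\bibitem{Rog} B. A. Rogozin, An estimate for concentration functions, \emph{Theory Probab. Appl.} 6 (1961).
\bibitem{Sag} M. Saglam, Linear codes exceeding the Gilbert--Varshamov bound, arXiv:2612.08065.
\bibitem{Tal} M. Talagrand, Isoperimetry, logarithmic Sobolev inequalities on the discrete cube, and Margulis' graph connectivity theorem, \emph{Geom. Funct. Anal.} 3 (1993).
\bibitem{TZ} J.-P. Tillich and G. Z\'emor, Discrete isoperimetric inequalities and the probability of a decoding error, \emph{Combin. Probab. Comput.} 9 (2000).
\bibitem{TVZ} M. Tsfasman, S. Vl\u{a}du\c{t} and T. Zink, Modular curves, Shimura curves, and Goppa codes, better than Varshamov--Gilbert bound, \emph{Math. Nachr.} 109 (1982).
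\bibitem{Var} R. R. Varshamov, Estimate of the number of signals in error correcting codes, \emph{Dokl. Akad. Nauk SSSR} 117 (1957).
\bibitem{Ven} A. Venkatesh, A note on sphere packings in high dimension, \emph{Int. Math. Res. Not.} (2013).
\bibitem{VW} V. Vu and L. Wu, Improving the Gilbert--Varshamov bound for $q$-ary codes, \emph{IEEE Trans. Inf. Theory} 51 (2005).
\bibitem{YZ1} C. Yuan and R. Zhu, Improvement of the Gilbert--Varshamov bound for linear codes and quantum codes, arXiv:2601.18590.
\bibitem{YZ2} C. Yuan and R. Zhu, A $\Theta(n)$-multiplicative improvement of the Gilbert--Varshamov bound for linear and quantum codes, arXiv:2611.16447.
\bibitem{YZ3} C. Yuan and R. Zhu, Constructing binary linear codes beyond the Gilbert--Varshamov bound in subexponential time, arXiv:2612.33935.
\end{thebibliography}

\appendix
\section{Proof of Lemma~\ref{lem:mar}}\label{app}
We use induction on the size of the ground set. If it is empty, then $\varphi(1-\varphi)=0$. Otherwise fix an element $e$. On the remaining elements, let $\mathcal D_0=\{S:S\in\mathcal D\}$ and $\mathcal D_1=\{S:S\cup\{e\}\in\mathcal D\}\subseteq\mathcal D_0$. Let $\varphi_i$ and $N_i$ be the quantities of the lemma for $\mathcal D_i$, and put $v_i=\varphi_i(1-\varphi_i)$ and $a=\varphi_0-\varphi_1$.

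By convexity of the Euclidean norm and the induction hypothesis,
\[
\sqrt\pi\,\E\sqrt N=\sqrt\pi\Bigl(\pi\E\sqrt{N_1}+(1-\pi)\E\sqrt{N_0+\mathbf 1_{\mathcal D_0\setminus\mathcal D_1}}\Bigr)\ge\pi v_1+(1-\pi)\sqrt{v_0^2+\pi a^2}.
\]
Since $2v_0+\pi a^2\le1$, the last square root is at least $v_0+\pi a^2$. The right side is therefore at least $\pi v_1+(1-\pi)v_0+\pi(1-\pi)a^2=\varphi(1-\varphi)$. \qed

\end{document}
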